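# Almost Sure Exponential Regulation by Ordinary Adaptive Controllers for Strict-Feedback Systems with Small Random Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive regulator drives the state to zero, but the decay may be as slow as $1/t$ and the limit controller may be destabilizing. The usual remedies are persistent excitation, a special identifier, or an exponentially growing adaptation gain. We show that an explicit random jitter of arbitrarily small amplitude in the linear coefficients is also a remedy. We consider disturbance-free strict-feedback systems with bounded, arbitrarily fast parameters and regressors vanishing at the origin. The controller is any smooth adaptive state feedback whose control and update law vanish at the origin. The following statements hold almost surely on the event that the state tends to zero and the controller state stays bounded.

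If the jitter enters only the last equation, where the controller can inject it, then $|x(t)|=O(\exp(-t^\alpha))$ for every $\alpha<1/2$, whatever the parameter signal. The threshold $1/2$ is sharp in this class. If the parameters are constant, or periodic with the block length of the jitter, convergence is exponential and the limit controller is locally exponentially stabilizing. The same is true for every nominal parameter signal once the jitter also contains a small random multiple of the identity. When the radius of parameter variation is known, a Nussbaum design makes these results global, with bounded gains and unknown control direction. The exponential rate is random and cannot be assigned.

## I. Introduction

Adaptive backstepping [1] regulates strict-feedback systems with unknown constant parameters. The congelation of variables of Chen and Astolfi [2] lets the parameters move arbitrarily fast in a ball of known radius. Nussbaum gains [3], [4] remove the need to know the control direction. These designs show that the state is square integrable and tends to zero, but they give no rate.

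Persistent excitation (PE) gives a rate [5], but regulation destroys the excitation. Exponential weights in the update law avoid PE [6], [7]. Ye, Wu, Zhao and Song [8] carried this approach to fast parameters and an unknown, time-varying control coefficient. Their rate $\lambda$ is assignable, at the price of an adaptation gain growing like $e^{2\lambda t}$. Batch least squares [9] also gives an assignable rate, for constant parameters. Deadzone-adapted designs [10] allow time-varying parameters and regulate to a residual set.

This leaves open whether the ordinary controller, the case $\lambda=0$ of [8], needs accelerating at all. The question is tied to an older one: does an adaptive controller converge to a stabilizing controller? Krstić [11] proved convergence of backstepping estimates and studied their limits for almost all initial conditions. Townley [12] gave a generic positive answer for switching controllers of linear time-invariant plants. He then showed [13] that for backstepping an open set of initial conditions can lead to a destabilizing limit. These results concern constant parameters and particular adaptive laws. We know of no counterpart for time-varying parameters or for a general law.

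We give one, taking the randomness in the parameter signal instead of the initial condition. The setting is a strict-feedback plant with regressors vanishing at the origin, under a smooth controller that also vanishes there. The jitter is defined in (2) and (4). There are three contributions.

- **A rate for every parameter signal.** With jitter in the last equation, almost every convergent solution decays faster than $\exp(-t^\alpha)$ for all $\alpha<1/2$ (Theorem 1). No structure of the adaptive law is used.
- **Exponential convergence and a stabilizing limit.** Both hold almost surely for convergent solutions when the parameters are constant or periodic with the block length of the jitter. Both hold for every nominal signal when a scalar diagonal jitter is added (Theorem 2).
- **Global regulation with bounded gains.** For the plants of [8], with known variation radius and unknown control direction, we give a dithered controller that always converges, so the results above apply globally. If the regressors contain suitable linear terms, the undithered controller is exponentially convergent for almost every small random perturbation of each admissible signal lying strictly within that radius (Theorem 3).

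Our use of "almost every" follows the idea of prevalence [14]. The theme resembles the avoidance of unstable points in stochastic approximation [15], although here the points to be avoided are neutral and the noise vanishes with the state. Lemma 1 uses a standard integration by parts and Mineka's splitting [16]. Lemmas 2 and 5 are elementary relatives of results on nonstationary random matrix products [17], [18]. The main new ingredients are the passage estimate of Lemma 4 and its use in Theorem 1.

Section II sets up the problem, and Section III explains it on scalar systems. Section IV proves the main results. Section V treats the wing-rock model, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $e_i$ the $i$th unit vector. The total variation distance between laws is $d_{\rm TV}$. The positive constants $C,c$ may change from line to line. Once a bound $R$ on the controller state is fixed, they do not depend on time or on the realization.

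## II. Preliminaries

### A. System Description and Assumptions

As in [2], [8], consider
$$
\dot x_i=x_{i+1}+\phi_i^\top(x_1,\dots,x_i)\theta(t)\quad(i<n),\qquad
\dot x_n=b(t)u+\phi_n^\top(x)\theta(t).\tag{1}
$$

**Assumption 1.** The $\phi_i$ are smooth and $\phi_i(0)=0$. The signals $\theta,b$ are piecewise continuous. We have $|\theta(t)-\ell_\theta|\le\delta_\theta$, with $\ell_\theta$ unknown and $\delta_\theta$ known. The values of $b$ lie in an unknown compact interval not containing $0$.

Let $\nu_{k,j}$, $k\ge0$, $j\ge1$, be independent and uniform on $[-1,1]^n$. The *jitter* is the Lipschitz signal
$$
\nu(t)=\sum_{j\ge1}2^{-j}\nu_{k,j}\sin\big(\pi j(t-k)\big),\qquad k\le t<k+1.\tag{2}
$$
It satisfies $|\nu|\le\sqrt n$. Blocks of any other length are covered by rescaling time. Let $\mathcal F_k$ be generated by the blocks before time $k$.

Theorems 1 and 2 concern a general closed loop with controller state $p$:
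$$
\dot x=f(t,x,p)+\beta(t,p)e_n\nu(t)^\top x,\qquad \dot p=g(t,x,p).\tag{3}
$$

**Assumption 2.** The functions $f,g,\beta$ are measurable in $t$ and Lipschitz on bounded sets of $(x,p)$, uniformly in $t$. Both $f$ and $g$ vanish at $x=0$. There is a matrix $A(t,p)$ with $A_{ij}=0$ for $j>i+1$ such that the following holds. For each $R$ there is $C_R$ such that, for $|x|\le1$ and $|p|,|p'|\le R$,
$$
|f(t,x,p)-A(t,p)x|\le C_R|x|^2,\qquad \|A(t,p)-A(t,p')\|\le C_R|p-p'|.
$$
Each of $A_{12},\dots,A_{n-1,n},\beta$ keeps one sign and has modulus in $[1/C_R,C_R]$ for $|p|\le R$.

Assumption 2 holds for (1) with any controller $u=u_0(x,p)$, $\dot p=g(x,p)$ in which $u_0$ is $C^2$, $g$ is locally Lipschitz, and both vanish at $x=0$. The jitter may be a fluctuation of the plant ($\beta=\epsilon$) or an input dither ($\beta=\epsilon b(t)$), with any $\epsilon>0$.

We also consider (3) with the *diagonal jitter*
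$$
\epsilon_0(\eta+\zeta_{\lfloor t\rfloor})\,x\tag{4}
$$
added to $\dot x$. Here $\epsilon_0>0$, and $\eta,\zeta_0,\zeta_1,\dots$ are uniform on $[-1,1]$, independent of each other and of $\nu$.

*Objective.* Fix an initial condition with $x(0)\ne0$. By uniqueness, $x$ never vanishes. Let $\mathcal C$ be the event that the solution is global, $p$ is bounded and $x(t)\to0$. This is what an ordinary adaptive design guarantees. We seek the following stronger property.

**Definition 1.** A solution is *exponentially regulated* if there are $p_\infty$ and $M,\gamma,\delta>0$ such that:

1. $|x(t)|+|p(t)-p_\infty|\le Me^{-\gamma t}$ for all $t\ge0$.
2. Freeze $p$ at any value within $\delta$ of $p_\infty$, keeping the same jitter. Then every solution of the $x$-equation with $|x(0)|\le\delta$ satisfies $|x(t)|\le M|x(0)|e^{-\gamma t}$.

### B. Frozen Transition Matrices and Corresponding Lemmas

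Let $\Psi_k(p)$ be the transition matrix over $[k,k+1]$ of the linear system with coefficient $A(t,p)+\beta(t,p)e_n\nu(t)^\top$. Put
$$
\Psi_{i,k}=\Psi_{k-1}\cdots\Psi_i,\qquad
L_{i,k}(p)=\mathbb E\log\|\Psi_{i,k}(p)\|,\qquad
\Lambda(p)=\limsup_{k\to\infty}\frac{L_{0,k}(p)}k .
$$
Throughout, $|p|,|p'|\le R$. The matrices $\Psi_k(p)$ are independent in $k$. They and their inverses are uniformly bounded.

**Lemma 1.** Under Assumption 2:

(i) $d_{\rm TV}(\Psi_k(p)G,\Psi_k(p'))\le C(|p-p'|+\|G-I\|)$ for every matrix $G$.

(ii) For unit vectors $a,v$, the variable $a^\top\Psi_k(p)v$ has a density bounded by $C$.

(iii) There is $\sigma>0$, depending only on $R$, such that $\Psi_k(p)$ has the law of $e^{\sigma\chi_k\varsigma_k}\Psi_k'$. Here $\chi_k\in\{0,1\}$, $\mathbb P(\chi_k=1)\ge1/2$, and $\varsigma_k$ is a fair sign independent of $(\chi_k,\Psi'_k)$.

*Proof:* Shift the block to $[0,1]$. Let $B(t)$ be a matrix function, bounded by a constant depending on $R$, with the zero pattern and superdiagonal bounds of Assumption 2. Let $\Phi$ be its transition matrix, and let $\|H\|=1$. Adding $\beta e_na^\top\sin(\pi jt)$ to $B$ changes $\operatorname{tr}(H^\top\Phi(1,0))$, to first order, by $a^\top c_j$, where
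$$
c_j=\int_0^1\beta(t)\Pi(t)e_n\sin(\pi jt)\,dt,\qquad \Pi(t)=\Phi(t,0)H^\top\Phi(1,t).
$$

We claim that some $j_0$ gives $\sum_{j\le j_0}|c_j|^2\ge1/j_0$ for all such $B,\beta,H$. Otherwise, take weak-* limits of counterexamples. The constraints on $B,\beta$ persist, and the transition matrices converge uniformly. In the limit all $c_j$ vanish, so $\Pi e_n\equiv0$.

Now $\dot\Pi=B\Pi-\Pi B$. If $\Pi e_l\equiv0$ for all $l\ge i$, then $0=\dot\Pi e_i=-B_{i-1,i}\Pi e_{i-1}$. Induction gives $\Pi\equiv0$, contradicting $H\ne0$.

Condition on the coefficients $\nu_{k,j}$ with $j>j_0$. The others form a vector $\omega$, uniform on a cube. For (i), assume $\|G-I\|\le1/2$, since otherwise the bound is trivial. Interpolate linearly, with parameter $s\in[0,1]$, between the coefficient matrices for $p$ and $p'$, and between $G$ and $I$. Let $F_s(\omega)$ be the resulting product, viewed in $\mathbb R^{n^2}$.

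The first two $\omega$-derivatives of $F_s$ are bounded, and the claim gives $DF_s\,DF_s^\top\succeq cI$. For a $C^1$ field $Y(\omega)$, put $U=DF_s^\top(DF_s\,DF_s^\top)^{-1}Y$. The divergence theorem on the cube gives, for smooth bounded $\varphi$,
$$
\big|\mathbb E[\nabla\varphi(F_s)\cdot Y]\big|
=\big|\mathbb E[\nabla_\omega(\varphi\circ F_s)\cdot U]\big|
\le C\|\varphi\|_\infty\|Y\|_{C^1}.\tag{5}
$$
Take $Y=\partial_sF_s$, whose $C^1$ norm is at most $C(|p-p'|+\|G-I\|)$, and integrate in $s$. This proves (i). For (ii), use (5) with $F=\Psi_k(p)$, $Y=av^\top$ and $\varphi(F)=\psi(a^\top Fv)$, where $\psi$ is a primitive of a test function.

For (iii), use (i) to choose $\sigma$ so that the laws of $e^{\sigma}\Psi_k$ and $e^{-\sigma}\Psi_k$ have a common part $\mu_0$ of mass at least $1/2$. The images of $\mu_0$ under multiplication by $e^{\sigma}$ and by $e^{-\sigma}$ are both dominated by the law of $\Psi_k$. Hence so is their average. This part of the law corresponds to $\chi_k=1$, and the remainder to $\chi_k=0$. ∎

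A *frozen chain* is a sequence $Z_{k+1}=\Psi_k(p)Z_k$ with $p$ and the nonzero starting point fixed. We realize it using (iii), independently in $k$. The signs then enter $\log|Z_k|$ only through the additive term $\sigma\sum_{i<k}\chi_i\varsigma_i$.

Among any $N$ steps, at least $N/4$ have $\chi_i=1$, except with probability $e^{-N/8}$. Let $Y$ be the maximum of $\log|Z_k|$ over a fixed finite set of times at least $N$ steps after the start. Conditioning on everything but the first $N$ signs gives
$$
\mathbb P(Y\in\mathcal I)\le C(1+|\mathcal I|)/\sqrt N\quad\text{for every interval }\mathcal I.\tag{6}
$$

**Lemma 2.** For $i\le j\le k$ and $|v|=1$,
$$
\big|\mathbb E\log|\Psi_{i,k}v|-L_{i,k}\big|\le C,\qquad |L_{i,k}-L_{i,j}-L_{j,k}|\le C.\tag{7}
$$
Moreover,
$$
|L_{k,k+N}(p)-L_{k,k+N}(p')|\le CN^2|p-p'|,\qquad |\Lambda(p)-\Lambda(p')|\le C|p-p'|^{1/2}.\tag{8}
$$

*Proof:* Let $a$ be a top right singular vector of $\Psi_{i+1,k}$, which is independent of $\Psi_i$. Then $|\Psi_{i,k}v|\ge\|\Psi_{i+1,k}\|\,|a^\top\Psi_iv|$, and $\mathbb E\log|a^\top\Psi_iv|\ge-C$ by Lemma 1(ii). Together with $|\Psi_{i,k}v|\le\|\Psi_{i,k}\|$, this gives the first bound in (7). Conditioning at time $j$ gives the second.

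The laws of the products of length $N$ for $p$ and $p'$ differ by at most $CN|p-p'|$, and their log-norms are $O(N)$. This is the first bound in (8). With (7), it gives $|\Lambda(p)-\Lambda(p')|\le C/N+CN|p-p'|$. Optimize over $N$. ∎

## III. The Basic Ideas

### A. Slow Regulation with Constant Parameters

The following example is in the spirit of [13]. Apply
$$
u=-k_1x-\hat\theta_1x-\hat\theta_2x^2,\qquad \dot{\hat\theta}_1=x^2,\qquad \dot{\hat\theta}_2=x^3,
$$
with $k_1>0$, to $\dot x=u+\theta_1x+\theta_2x^2$. Put $\mu_1=\theta_1-\hat\theta_1-k_1$, $\mu_2=\theta_2-\hat\theta_2$ and $v=\mu_1/x+\mu_2$. Then
$$
\dot x=vx^2,\qquad \dot\mu_2=-x^3,\qquad \dot v=-x\big(1+(v-\mu_2)v+x^2\big).
$$

Start in the open set $0<x<1/4$, $-7/2<\mu_2<-3$, $-1<v<-1/5$. While $\mu_2\in[-4,-3]$ and $0<x\le1/4$, we have $\dot v>0$ at $v=-1$ and $\dot v<0$ at $v=-1/5$. Meanwhile $x$ decreases, and $\mu_2$ decreases by at most $\int x^3dt\le\frac52x(0)^2<\frac12$. Hence $-x^2\le\dot x\le-x^2/5$ for all time.

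Thus $x$ decays like $1/t$ and $\mu_1\to0$. The limit loop $\dot x=\mu_2(\infty)x^2$ is unstable. Choosing the initial condition or the constant parameters generically does not avoid this.

Now add $\epsilon\nu(t)x$ to $u$, with $0<\epsilon<k_1$. The usual quadratic Lyapunov function still proves convergence. By Theorem 2, every solution with $x(0)\ne0$ is then almost surely exponentially regulated.

### B. Slow Regulation with Time-Varying Parameters

Take $\dot x=(\theta(t)+\epsilon\nu(t))x$ with $\theta(t)=-\alpha(1+t)^{\alpha-1}$ and $1/2<\alpha<1$. This is a loop (3) with a trivial adaptive law. At integer times, $\int_0^t\nu$ is a centered random walk with bounded steps. Therefore $\log|x(t)|\sim-t^\alpha$ almost surely.

The threshold $1/2$ in Theorem 1 therefore cannot be raised within the class (3). Some additional hypothesis, such as periodicity or (4), is also necessary in Theorem 2.

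### C. Outline of the Argument

In [8] the state is scaled by $e^{\lambda t}$ inside the controller. Lemma 1(iii) says that the jitter contains a hidden random scaling of the state. This scaling moves $\log|x|$ by about $\sqrt T$ in time $T$. The adaptation, in contrast, has speed $O(|x|)$.

A frozen chain that rises to $\exp(-T^\alpha)$ will therefore usually rise to a fixed size $\delta$. The difficulty is that the true controller might stop it on the way. Lemma 4 shows that the final climb is too abrupt for that, whatever the nominal signal. Slow decay thus forces repeated bursts of size $\delta$, which a convergent solution cannot have.

## IV. Main Results

We first localize. Fix $R>1$ and an integer $k_0$. By Gronwall's inequality there is $r_0>0$ with the following property. If $|p(k)|\le R-1$ and $|x(k)|\le r_0$, the solution exists on $[k,k+1]$. There it satisfies $|p(t)|\le R$ and $|x(t)|+|p(t)-p(k)|\le C|x(k)|$, and
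$$
|x(k+1)-\Psi_k(p(k))x(k)|\le C|x(k)|^2\le\tfrac12|\Psi_k(p(k))x(k)|.
$$

Work on the event that $|p(k_0)|\le R-1$ and $|x(k_0)|\le r_0$. Let $(x_k,p_k)=(x(k),p(k))$ up to and including the first integer time at which one of these two bounds fails. Afterwards keep $p_k$ constant and set $x_{k+1}=\Psi_k(p_k)x_k$. Define $X_{k_0}=x_{k_0}$ and $X_{k+1}=\Psi_k(p_k)x_k$. Then $|p_k|\le R$, $|\log|X_{k+1}|-\log|X_k||\le C$, and
$$
|p_{k+1}-p_k|\le C|X_k|,\qquad |x_k-X_k|\le\min\{C|X_k|,\tfrac12\}\,|X_k|.\tag{9}
$$
The event $\mathcal C$ is covered by countably many events, indexed by $(R,k_0)$, on which the bounds never fail and $X_k\to0$. It therefore suffices to study $(X_k,p_k)$.

We use the Lévy–Hunt theorem [19]: if uniformly bounded, $\mathcal F_\infty$-measurable variables $Y_s$ converge almost surely to $Y$, then $\mathbb E[Y_s\mid\mathcal F_s]\to Y$ almost surely.

**Lemma 3 (freezing).** Condition on $\mathcal F_s$, where $s\ge k_0$. Let $Z$ be the frozen chain with parameter $p_s$ and $Z_s=X_s$. For a path $w$, put
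$$
J_k(w)=\sum_{s\le i<k}(k-i)|w_i|.
$$
For any bounded stopping rule $\varrho\ge s$ on paths, the laws of $X$ and $Z$ stopped by $\varrho$ differ in total variation by at most $C\,\mathbb EJ_\varrho(Z)$.

*Proof:* By (9), $x_k=GX_k$ for a matrix $G$ with $\|G-I\|\le C|X_k|$. Lemma 1(i) shows that the conditional law of $X_{k+1}$ is within
$$
C(|X_k|+|p_k-p_s|)\le C\sum_{i=s}^k|X_i|
$$
of the frozen transition law from $X_k$. Couple the two processes maximally, one step at a time, as long as they agree. The probability that they separate by time $\varrho$ is at most $C\,\mathbb E\sum_{s\le k<\varrho}\sum_{i=s}^k|Z_i|=C\,\mathbb EJ_\varrho(Z)$. ∎

**Lemma 4 (abrupt passage).** There are $K\ge1$ and $T_*$, depending only on $R$, with the following property. Let $Z$ be any frozen chain, with time counted from its start. Let $\delta>0$, $T\ge T_*$ and $y_k=\log(|Z_k|/\delta)$. Let $\tau$ be the first $k\le3T$ with $y_k>0$, or $\infty$ if there is none. Then
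$$
\mathbb P\Big(\tau<\infty,\ \sum_{T\le k<\tau}(\tau-k)e^{y_k}>K\Big)\le\frac18\mathbb P(\tau<\infty)+\frac1T .
$$

*Proof:* Write $h=\mathbb P(\tau<\infty)$, and set $y_k=-\infty$ for $k>3T$.

*Step 1: a binomial estimate.* Let $S$ be a sum of $m'$ fair signs, where $m/4\le m'\le m$ and $m$ is large. For every real $a$,
$$
\mathbb P(a-m^{1/4}<\sigma S\le a)\le Cm^{-1/12}\,\mathbb P(\sigma S>a)+2e^{-m^{1/3}/2}.\tag{10}
$$
The last term bounds $\mathbb P(|S|>m^{2/3})$. Consecutive binomial probabilities have ratio $(m'-j)/(m'+j+2)$. Hence $\mathbb P(S=j+2i)\ge c\,\mathbb P(S=j)$ for $|j|\le m^{2/3}$ and $0\le i\le m^{1/3}$.

If $\sigma j>a-m^{1/4}$, at least $m^{1/3}/2$ of these $i$ satisfy $\sigma(j+2i)>a$. So $\mathbb P(S=j)\le Cm^{-1/3}\mathbb P(\sigma S>a)$. Summing over the at most $Cm^{1/4}$ relevant values of $j$ gives (10).

*Step 2: counting near misses.* An *$m$-window* is an integer interval $[k,k+m)$ with $k$ a multiple of $m$. Let $Y$ be the maximum of $y$ on it. Call the window a *near miss* if $\tau\ge k+m$ and $Y>-m^{1/4}$. Let $\mathcal M(m,t)$ be the expected number of near-miss $m$-windows meeting $[t,3T]$.

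Suppose $t\ge2m$ and $m$ is large. Since $y$ has bounded increments up to time $3T$, a near miss at $k$ implies
$$
B_k=\{\tau>k-m,\ y_{k-m}>-m^{5/4}\}.
$$
This event depends only on steps before $k-m$. Condition on everything except the signs of the steps in $[k-m,k)$. Then $Y$ is a known quantity plus $\sigma$ times the sum of those signs with $\chi_i=1$. By (10), and the bound $e^{-m/8}$ for having too few such signs,
$$
\mathbb P(\text{near miss at }k)\le Cm^{-1/12}\,\mathbb P(B_k,\ Y>0)+3e^{-m^{1/3}/2}\,\mathbb P(B_k).
$$

The event $B_k\cap\{Y>0\}$ forces $k-m<\tau<k+m$, so it occurs for at most two values of $k$. If $B_k$ occurs, the $m^5$-window containing $k-m$ either contains $\tau$ or is a near miss. That window meets $[t-2m,3T]$. Hence
$$
\sum_k\mathbb P(B_k)\le m^5\big(\mathcal M(m^5,t-2m)+h\big).
$$
For $m$ larger than a constant $m_*$, we obtain
$$
\mathcal M(m,t)\le Cm^{-1/12}h+e^{-m^{1/4}}\mathcal M(m^5,t-2m).\tag{11}
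$$

Start from $t=T$ and $m_*\le m\le\sqrt T$. Iterate (11) through the scales $m,m^5,m^{25},\dots$ that do not exceed $\sqrt T$. The argument $t$ decreases by at most $4\sqrt T$, so (11) remains applicable for large $T$. The last scale used exceeds $T^{1/10}$, and always $\mathcal M\le3T+1$. Thus
$$
\mathcal M(m,T)\le Cm^{-1/12}h+4T\exp(-T^{1/40}).
$$
Choose a large power of two $m_0$, and then $T_*\ge m_0^2$ large. Sum over the powers of two in $[m_0,\sqrt T]$. With probability at least $1-h/8-1/T$, no window of any of these lengths meeting $[T,3T]$ is a near miss.

*Step 3: the sum.* Suppose this is so and $\tau<\infty$. Take $k\ge T$ with $l=\tau-k\ge m_0$. Let $m$ be the largest power of two not exceeding $\min\{l,\sqrt T\}$. Since $l\le2T$, we have $m\ge\sqrt l/4$.

The $m$-window containing $k$ lies entirely before $\tau$ and is not a near miss. Therefore $y_k\le-m^{1/4}\le-l^{1/8}/2$. For $1\le l<m_0$ we use $y_k\le0$. The lemma follows with $K=m_0^2+\sum_{l\ge1}l\exp(-l^{1/8}/2)$. ∎

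### A. A Rate for Every Parameter Signal

**Theorem 1.** Let (3) satisfy Assumption 2, and fix an initial condition with $x(0)\ne0$. Almost surely on $\mathcal C$, the controller state has a limit $p_\infty$, and
$$
|x(t)|+|p(t)-p_\infty|=O\big(\exp(-t^\alpha)\big)\qquad\text{for every }\alpha<1/2 .
$$

*Proof:* Fix $\alpha\in(0,1/2)$. Choose $\bar J\in(0,1)$ so that $C\bar J\le1/8$, with $C$ from Lemma 3, and set $\delta=\bar J/(2K)$. Put $T_j=2^jT_0$ and $a_j=\exp(-T_j^\alpha)$. Take $T_0\ge T_*$ so large that $a_0\le\delta$ and
$$
9T_j^2a_j\le\min\{\bar J/2,\ 1/T_j\}\quad\text{for all }j\ge0.
$$

Fix $s_0\ge k_0$, condition on $\mathcal F_{s_0}$, and count time from $s_0$. Call $j$ *bad* if $|X_k|>a_j$ for some $k\in[T_j,T_{j+1}]$. Let $q_j$ be the probability that $j$ is the first bad index. Let $\rho$ be the first $k\ge T_0$ with $|X_k|>\delta$. We claim that, for $j\ge1$,
$$
q_j\le\mathbb P(T_j<\rho\le T_{j+1})+\tfrac14(q_{j-1}+q_j)+CT_j^{\alpha-1/2}.\tag{12}
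$$

Set $T=T_{j-1}$. Condition on the history up to $T$, on the event that no index below $j-1$ is bad. Let $Z$ be the chain frozen at time $T$. Write $\mathbb P_X,\mathbb P_Z$ for the two laws of the path $w$ on $[T,4T]$. Define
$$
\begin{aligned}
E_1&=\Big\{\max_{[T,2T]}|w_k|>a_{j-1}\Big\},\\
E_2&=E_1^c\cap\Big\{\max_{[2T,4T]}|w_k|>a_j\Big\},\\
E_3&=E_1^c\cap\Big\{\max_{[2T,4T]}|w_k|>\delta\Big\}\subset E_2 .
\end{aligned}
$$

Stop as soon as $E_1$ or $E_2$ is established, or at $4T$. At that time $J\le9T^2a_{j-1}\le1/T$. By Lemma 3,
$$
|\mathbb P_X(E_i)-\mathbb P_Z(E_i)|\le C/T,\qquad i=1,2.\tag{13}
$$
On $E_2\setminus E_3$, the maximum of $\log|w_k|$ over $[2T,4T]$ lies in a fixed interval of length at most $(2T)^\alpha$. By (6),
$$
\mathbb P_Z(E_2\setminus E_3)\le CT^{\alpha-1/2}.\tag{14}
$$

Let $\tau$ be the first time in $[T,4T]$ with $|w_k|>\delta$, and put $E_4=E_3\cap\{J_\tau\le\bar J\}$. On $E_3$,
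$$
J_\tau\le\bar J/2+\sum_{2T\le k<\tau}(\tau-k)|w_k|.
$$
Also $\{\tau\le4T\}\subset E_1\cup E_2$. Lemma 4 and the choice of $\delta$ therefore give
$$
\mathbb P_Z(E_3\setminus E_4)\le\tfrac18\mathbb P_Z(E_1\cup E_2)+1/T.\tag{15}
$$

Next let $\varrho$ be the least of $\tau$, $4T$ and the first $k$ with $J_{k+1}>\bar J$. This is a stopping rule, because $J_{k+1}$ depends only on the path up to $k$. The stopped path determines $E_4=E_1^c\cap\{\tau=\varrho\}$. Always $J_\varrho\le\bar J$, and outside $E_1\cup E_2$ we have $J_\varrho\le1/T$. By Lemma 3,
$$
\mathbb P_Z(E_4)\le\mathbb P_X(E_4)+\tfrac18\mathbb P_Z(E_1\cup E_2)+C/T.\tag{16}
$$
Combining (13)–(16),
$$
\mathbb P_X(E_2)\le\mathbb P_X(E_3)+\tfrac14\mathbb P_X(E_1\cup E_2)+CT^{\alpha-1/2}.
$$
On the conditioning event, $E_1$ means that $j-1$ is the first bad index, and $E_2$ means that $j$ is. The event $E_3$ implies $T_j<\rho\le T_{j+1}$. Taking expectations proves (12).

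Let $Q=\sum_{j\ge0}q_j$. Summing (12) gives
$$
Q\le q_0+\mathbb P(\rho<\infty)+Q/2+CT_0^{\alpha-1/2}.
$$
Enlarge $T_0$, independently of $s_0$, so that the last term is at most $1/4$. Both $q_0$ and $\mathbb P(\rho<\infty)$ are at most the probability that $|X_k|$ ever exceeds $a_0$.

Return to absolute time, and let $E=\{\limsup_k k^{-\alpha}\log|X_k|>-2^{-\alpha}\}$. If no index is bad, $E$ does not occur. Hence
$$
\mathbb P(E\mid\mathcal F_{s_0})\le4\,\mathbb P\Big(\sup_{k\ge s_0}|X_k|>a_0\,\Big|\,\mathcal F_{s_0}\Big)+\frac12 .
$$
Let $s_0\to\infty$. By the Lévy–Hunt theorem, $\mathbf 1_E\le1/2$ almost surely on $\{X_k\to0\}$, so $E$ does not occur there. Letting $\alpha\uparrow1/2$ along a sequence proves the bound on $x$. The bound on $p$ follows from $|\dot p|\le C|x|$. ∎

### B. Exponential Regulation and a Stabilizing Limit

**Lemma 5.** Under Assumption 2, almost surely on $\mathcal C$,
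$$
\limsup_{t\to\infty}t^{-1}\log|x(t)|=\Lambda(p_\infty),
$$
and the solution is exponentially regulated if $\Lambda(p_\infty)<0$.

*Proof:* Fix $N$, and put
$$
\Delta_j=\log|\Psi_{jN,jN+N}(p_{jN})x_{jN}|-\log|x_{jN}|.
$$
These variables are bounded. By (7), $\mathbb E[\Delta_j\mid\mathcal F_{jN}]$ is within $C$ of $L_{jN,jN+N}(p_{jN})$.

On $\mathcal C$ we have $p_k\to p_\infty$, by Theorem 1. Gronwall's inequality then gives $\log|x_{jN+N}|-\log|x_{jN}|-\Delta_j\to0$. The martingale strong law and Lemma 2 yield
$$
\limsup_{j\to\infty}j^{-1}\big|\log|x_{jN}|-L_{0,jN}(p_\infty)\big|\le C,
$$
with $C$ independent of $N$. Divide by $N$ and let $N\to\infty$. This proves the formula, and part 1 of Definition 1 when $\Lambda(p_\infty)<0$.

For part 2, put $\Delta_j^*(p)=\log\|\Psi_{jN,jN+N}(p)\|$. For fixed $N$, these variables are independent in $j$, bounded, and uniformly Lipschitz in $p$. Their strong law therefore holds simultaneously for all $|p|\le R$. For large $N$, (7) gives
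$$
\limsup_{m\to\infty}\frac1m\sum_{j<m}\Delta_j^*(p_\infty)\le N\Lambda(p_\infty)+C\le-2 .
$$
Freeze $p$ sufficiently near $p_\infty$. By Gronwall's inequality, the nonlinear $x$-equation satisfies
$$
|x(jN+N)|\le e^{\Delta_j^*(p_\infty)+1}|x(jN)|
$$
whenever $|x(jN)|$ is below a fixed positive number. Since $\sum_{j<m}(\Delta_j^*(p_\infty)+1)+m/2$ is bounded above, induction proves part 2. ∎

**Theorem 2.** Let (3) satisfy Assumption 2, and fix an initial condition with $x(0)\ne0$. Suppose that one of the following holds.

(a) $A$ and $\beta$ are constant or $1$-periodic in $t$.

(b) The diagonal jitter (4) is added, with any $\epsilon_0>0$. No further condition is placed on the time dependence.

Then, almost surely on $\mathcal C$, the solution is exponentially regulated.

*Proof:* Since $x\to0$, the exponent in Lemma 5 is at most zero. We must exclude the value zero.

*Case (a).* Here $L_{k,k+N}$ does not depend on $k$, so (7) gives $|L_{k,k+N}(p)-N\Lambda(p)|\le C$. Consider the $\mathcal F_T$-measurable event
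$$
E_T=\{|\Lambda(p_T)|\le T^{-3},\ \log|X_T|\ge-T^{5/4}\}.
$$
On $E_T$, freeze at time $T$. Put $N=T^3$ and $\Delta=\log|Z_{T+N}|-\log|Z_T|$.

By (7), $|\mathbb E\Delta|\le C$ and the Doob martingale of $\Delta$ has bounded increments. Thus $\mathbb E\Delta^2\le CN$. By (6), $\mathbb E|\Delta|\ge c\sqrt N$ for large $T$, and hence $\mathbb E\max\{\Delta,0\}\ge c\sqrt N$. The Paley–Zygmund inequality gives $\mathbb P(\Delta>c\sqrt N)\ge c$. Since $\sqrt N=T^{3/2}$, we conclude that $|Z_{T+N}|>1$ with probability at least $c$ for large $T$.

Stop when $|w_k|>T^{-7}$, or at $T+N$. Then $J\le N^2T^{-7}=1/T$. Lemma 3 gives, on $E_T$ and for large $T$,
$$
\mathbb P\big(|X_k|>k^{-7}\text{ for some }k\ge T\mid\mathcal F_T\big)\ge c/2.\tag{17}
$$

On $\mathcal C\cap\{\Lambda(p_\infty)=0\}$, the event $E_T$ holds for all large $T$. This follows from Theorem 1, (8) and the bounded increments of $\log|X_k|$. But by Theorem 1 and the Lévy–Hunt theorem, the left side of (17) tends to zero almost surely on $\mathcal C$. So $\mathcal C\cap\{\Lambda(p_\infty)=0\}$ is null.

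*Case (b).* Given $\eta$ and $(\zeta_k)$, the loop again satisfies Assumption 2. Its transition matrices are $e^{\epsilon_0(\eta+\zeta_k)}\Psi_k(p)$. By the strong law, its exponent function is almost surely $\Lambda(p)+\epsilon_0\eta$, where $\Lambda$ is the deterministic function for (3). Theorem 1 and Lemma 5 apply conditionally.

Put $\hat\eta_T=-\Lambda(p(T))/\epsilon_0$, or $0$ if the solution does not reach time $T$. On $\mathcal C\cap\{\Lambda(p_\infty)+\epsilon_0\eta=0\}$, Theorem 1 and (8) give
$$
|\eta-\hat\eta_T|\le T^{-2}\quad\text{for all large integers }T.\tag{18}
$$

However, $\hat\eta_T$ depends only on $\nu$ and on the sums $s_k=\eta+\zeta_k$, $k<T$. The vector $(\eta,s_0,\dots,s_{T-1})$ is independent of $\nu$ and has density $2^{-T-1}$ on its support. The projection of that support onto the $s$-coordinates is the cube $[-1,1]^T$ swept along the segment $[-1,1]\cdot(1,\dots,1)$. Its volume is $2^T(T+1)$. Therefore
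$$
\mathbb P(|\eta-\hat\eta_T|\le T^{-2})\le 2T^{-2}\cdot2^{-T-1}\cdot2^T(T+1)\to0 .
$$
By Fatou's lemma, (18) has probability zero. ∎

**Remark 1.** The jitter does not make the regressors persistently exciting, since they tend to zero with $x$. Nothing is claimed about convergence to the true parameters. The theorem shows that the limit is stabilizing.

### C. Global Regulation with Unknown Control Direction

We use the congelation-of-variables backstepping construction of [2], which is also the case $\lambda=0$ of the construction in [8]. Given $k_1,\dots,k_n>0$ and $\Gamma\succ0$, it produces smooth functions $z$, $g_0$ and $\kappa>0$ of $(x,\hat\theta)$ with these properties:

- The functions $z$ and $g_0$ vanish at $x=0$, and $z_i-x_i$ depends only on $x_1,\dots,x_{i-1},\hat\theta$.
- Let $\dot{\hat\theta}=g_0$ and $V=\frac12|z|^2+\frac12(\ell_\theta-\hat\theta)^\top\Gamma^{-1}(\ell_\theta-\hat\theta)$. Under Assumption 1, for any input,
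$$
\dot V\le-\sum_{i=1}^nk_iz_i^2+\kappa z_n^2+b(t)z_nu.\tag{19}
$$

With $\mathcal N(\xi)=e^{\xi^2}\sin\xi$ and $\epsilon\ge0$, consider the controller
$$
u=\mathcal N(\xi)\kappa z_n+\frac{\epsilon\,\nu(t)^\top x}{1+r^2},\qquad
\dot{\hat\theta}=g_0,\qquad \dot\xi=\kappa z_n^2,\qquad \dot r=|x|^2+z_n^2.\tag{20}
$$
For $\epsilon=0$, this is the Nussbaum controller of [8] without acceleration, and $r$ plays no role.

**Theorem 3.** Consider (1) and (20) under Assumption 1. For every initial condition and every realization, all signals are bounded, $x(t)\to0$, and $|u|/|x|$ is bounded where $x\ne0$. For each fixed initial condition with $x(0)\ne0$, the following also hold.

(i) If $\epsilon>0$, the conclusion of Theorem 1 holds almost surely, for each admissible pair $(\theta,b)$.

(ii) If $\epsilon>0$ and $(\theta,b)$ is constant or $1$-periodic, the solution is almost surely exponentially regulated.

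(iii) Let $\epsilon=0$. Suppose that a constant vector $d_0$ and a constant matrix $D$ satisfy
$$
\phi_i^\top d_0=x_i\ \ (i\le n),\qquad \phi_i^\top D=0\ \ (i<n),\qquad \phi_n^\top D=x^\top .
$$
Let $\theta_0$ be any piecewise continuous signal with $\sup_t|\theta_0(t)-\ell_\theta|<\delta_\theta$, and let
$$
\theta(t)=\theta_0(t)+\epsilon_0\big[(\eta+\zeta_{\lfloor t\rfloor})d_0+D\nu(t)\big].
$$
Take any $\epsilon_0>0$ small enough that Assumption 1 holds for every realization. Then the solution is almost surely exponentially regulated. If $(\theta_0,b)$ is $1$-periodic, the term and the condition involving $d_0$ may both be omitted.

*Proof:* By (19) and (20),
$$
\dot V\le-\sum_ik_iz_i^2+(b\mathcal N(\xi)+1)\dot\xi+C\frac{\dot r}{1+r^2}.\tag{21}
$$
The last term has integral at most $C\pi$. Suppose that $0<\underline b\le b\le\bar b$, and let $\mathcal N^\pm=\max\{\pm\mathcal N,0\}$. Since $\dot\xi\ge0$,
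$$
0\le V(t)\le V(0)+C\pi+\int_{\xi(0)}^{\xi(t)}\big(\bar b\,\mathcal N^+(s)-\underline b\,\mathcal N^-(s)+1\big)\,ds .
$$
As in [4], the integral tends to $-\infty$ when its upper limit runs through $2\pi j$, $j\to\infty$. Thus $\xi$ is bounded. For negative $b$, use the points $(2j+1)\pi$.

It follows from (21) that $V$ and $\int|z|^2$ are bounded. The triangular form of $z$ shows that $x$ is bounded and that $|x|\le C|z|$ along the solution. Hence $r$ is bounded and the solution is global. Since $x\in L^2$ and $\dot x$ is bounded, $x\to0$. Smoothness gives $|u|\le C|x|$ along the solution.

So $\mathcal C$ is the sure event, with $p=(\hat\theta,\xi,r)$. For (i) and (ii), the loop has the form (3) with $\beta=\epsilon b(t)/(1+r^2)$. Apply Theorems 1 and 2(a). For (iii), it has the form (3) with $\beta=\epsilon_0$, together with (4) when $d_0$ is used. Apply Theorem 2(b) or 2(a). ∎

**Remark 2.** The linear regressors in (iii) can always be appended to the design model, with nominal coefficient zero. The perturbed plant then contains those terms. The proof of (iii) applies to any other smooth regulator that vanishes at $x=0$ and guarantees $\mathcal C$, including the known-direction controller of [2].

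**Remark 3.** The design of [8] gives an assigned rate for every signal, using an unbounded adaptation gain. Here the gains are bounded and the theorems cover general adaptive laws. In exchange, the rate and the constant $M$ are random, and the exceptional null set may depend on the nominal signal and the initial condition. We claim neither uniform exponential stability nor a bound on the Nussbaum transient.

## V. Application to the Wing-Rock Model

The model used in [8] is $\dot x_1=x_2$, $\dot x_2=b(t)u+x^\top\theta(t)$, with
$$
\theta(t)=\big(1+0.02\operatorname{sgn}\sin3t\big)\theta^*,\qquad
b(t)=-2+0.2\operatorname{sgn}(\sin3t)\cos t .
$$
Here $\theta^*=(-26.6667,\ 0.67485)^\top$ and $\delta_\theta=0.6$. Both signals have period $2\pi$, so we use jitter blocks of that length.

By Theorem 3(ii), controller (20) with any $\epsilon>0$ almost surely regulates this plant exponentially from each nonzero initial state. It does not use the sign of $b$.

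The jitter can also come from the plant. The regressors allow $D=I$, and $0.02|\theta^*|<0.54$. Adding $\epsilon_0\nu(t)$ to $\theta(t)$ preserves Assumption 1 for $0<\epsilon_0\le0.04$. By Theorem 3(iii) and Remark 2, the undithered controller is then almost surely exponentially convergent. So is the controller of [2], which serves as the asymptotic benchmark in [8].

## VI. Conclusion

For strict-feedback systems with regressors vanishing at the origin, slow adaptive regulation does not survive a small random jitter. For any smooth adaptive law vanishing at the origin, jitter in the last equation gives almost every convergent solution a stretched exponential rate, with sharp threshold $1/2$. Periodicity matched to the jitter blocks, or an additional diagonal jitter, gives exponential convergence and a stabilizing limit.

Three questions remain open here: the endpoint $\alpha=1/2$, whether input dither alone gives an exponential rate for all stationary parameter processes, and the distribution of the rate.
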